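\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathds 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{Short Proofs for the Data and Copy Complexity of Quantum Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier trained on quantum data is limited both by the number of examples and by the number of copies of each example. Banchi, Pereira, Jose and Simeone bound the two resulting errors using Rademacher complexity, sample-optimal tomography, and state exponentiation followed by phase estimation. This article has two aims. First, it gives short, self-contained proofs based on second moments. The tomography theorem is replaced by one change of variables in a Gaussian integral, and the phase-estimation circuit by one measurement of a sum of swaps. Second, it corrects the transductive bound. The dimension-free rate claimed for transductive learning is unattainable by any learner, and we prove the optimal rank-dependent rate in its place. The generalization bound, its extension to majority votes, and the inductive bound are recovered in full.
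\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Summary}

This section fixes the learning problem, states the results, and compares their proofs with earlier ones.

\subsection{Scope}

Banchi, Pereira, Jose and Simeone~\cite{BPJS} study binary classification from $N$ labelled quantum states of dimension $d$, with $S$ copies available of each. Their central result is not stated as a numbered theorem. It is summarized in their Section~I\,G and derived in their Sections~IV and~V and Appendix~B. It says that the test error exceeds the best training error by at most two terms.
\begin{itemize}
\item \emph{Generalization error}: this is of order $\sqrt{2^{I_{1/2}(X:Q)}/N}$, where $I_{1/2}$ is a R\'enyi mutual information. It grows by a factor $O(\sqrt V)$ under a majority vote on $V$ test copies. The single-copy bound goes back to Ref.~\cite{BPP}.
\item \emph{Knowledge gap}: this is the cost of not knowing the training states, and its analysis is presented as the main new contribution of Ref.~\cite{BPJS}. For an inductive learner it is $O(d/\sqrt{NS})$, or $O(\sqrt{kd/S})$ for training states of rank $k$. For a transductive learner it is claimed to be $O((NS)^{-1/3})$ up to logarithms, independently of $d$.
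\end{itemize}
We prove all these statements except the last, which is false. We refute it and prove its sharp replacement.

\subsection{Learning Settings}

The training set $\cS$ consists of $N$ independent samples $(x_j,y_j)$ from an unknown distribution $P$, with $y_j=\pm1$. Each input $x$ determines a state $\rho(x)$ on $\mathbb C^d$, and we write $\rho_j=\rho(x_j)$. A classifier is a binary measurement $\{(\id\pm A)/2\}$, where $A$ belongs to the set $\cA$ of Hermitian matrices with $\|A\|_\infty\le1$. With
\begin{equation}
H_P=\E[y\rho(x)],\qquad H=\frac1N\sum_{j=1}^N y_j\rho_j,
\end{equation}
its error probabilities on fresh data and on the training set are
\begin{equation}\label{eq:loss}
L_P(A)=\frac{1-\Tr[AH_P]}2,\qquad L_\cS(A)=\frac{1-\Tr[AH]}2 .
\end{equation}
The second is minimized by the Helstrom classifier $A_\cS=\sign H$, where $\sign0=0$.

The learner holds $n=NS$ quantum registers. Register $i$ has a known label $z_i$ and an unknown state $\tau_i$, and each training example occurs $S$ times. The joint state $\Omega$ and the matrix $H$ therefore satisfy
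\begin{equation}\label{eq:registers}
\Omega=\tau_1\otimes\dots\otimes\tau_n,\qquad H=\frac1n\sum_{i=1}^n z_i\tau_i .
\end{equation}
Ref.~\cite{BPJS} assumes balanced classes and resamples the examples, so that each register is in the average training state of its class. Equation~\eqref{eq:registers} holds in that model too, and our proofs apply to both.

We consider two kinds of learners.
\begin{itemize}
\item An \emph{inductive} learner measures $\Omega$ and outputs a classical description of some $\hat A\in\cA$.
\item A \emph{transductive} learner applies a binary measurement $\{(\id\pm O)/2\}$ jointly to the test register and $\Omega$. On the test register this acts as the classifier $\Tr_{\rm train}[O(\id\otimes\Omega)]\in\cA$.
\end{itemize}

\subsection{Knowledge Gap and Generalization Error}

The knowledge gap of a classifier is
\begin{equation}\label{eq:gap}
E_\cS(A)=L_\cS(A)-L_\cS(A_\cS)=\tfrac12\big(\|H\|_1-\Tr[AH]\big)\in[0,1].
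\end{equation}
For odd $V=2v+1$, let $L^V_P$ and $L^V_\cS$ be the error probabilities when the measurement is applied to $V$ copies and the majority outcome is returned. The generalization error of every classifier is at most
\begin{equation}
\cD_V=\max_{A\in\cA}\big|L^V_P(A)-L^V_\cS(A)\big| .
\end{equation}
It follows directly from these definitions that, however $A$ was obtained,
\begin{equation}\label{eq:total}
L_P(A)\le L_\cS(A_\cS)+\cD_1+E_\cS(A)\le\min_{A'\in\cA}L_P(A')+2\cD_1+E_\cS(A).
\end{equation}

\subsection{Overview of Results}

The empirical and population R\'enyi informations of Ref.~\cite{BPJS} enter through
\begin{equation}
B_\cS=2^{I^\cS_{1/2}(X:Q)}=\Big(\Tr\sqrt{\tfrac1N\textstyle\sum_j\rho_j^2}\Big)^2,\qquad
B=2^{I_{1/2}(X:Q)}=\Big(\Tr\sqrt{\E[\rho(x)^2]}\Big)^2 .
\end{equation}
We also set $\lambda_V=V\binom{2v}{v}4^{-v}$, so that $\lambda_1=1$ and $\lambda_V\le\sqrt{2(V+1)/\pi}$.

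\begin{thm}\label{thm:main}
The terms in Eq.~\eqref{eq:total} obey the following bounds.

\textbf{1) Generalization.} For odd $V$ and $0<\delta<1$, each of the inequalities
\begin{equation}\label{eq:gen}
\cD_V\le\lambda_V\sqrt{\frac{B_\cS}N}+3\sqrt{\frac{\ln(1/\delta)}{2N}},\qquad
\cD_V\le\lambda_V\sqrt{\frac{B}N}+\sqrt{\frac{\ln(1/\delta)}{2N}}
\end{equation}
holds with probability at least $1-\delta$ over $\cS$.

\textbf{2) Inductive learning.} For each integer $1\le r\le d$ there is an inductive learner such that, whenever $\rank\sum_j\rho_j\le r$,
\begin{equation}\label{eq:ind}
\sqrt{\E\big[E_\cS(\hat A)^2\big]}\le2\sqrt{\frac{rd}{NS}} ,
\end{equation}
where the average is over measurement outcomes. This gives $2d/\sqrt{NS}$ for arbitrary states. Taking $r=\min\{d,Nk\}$ gives $2\sqrt{kd/S}$ for states of rank at most $k$.

\textbf{3) Transductive learning.} There is a transductive learner whose classifier $A$ satisfies, for every training set,
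\begin{equation}\label{eq:trans}
E_\cS(A)\le\Tr\frac{|H|}{\id+NS\,H^2}\le\frac{\rank H}{2\sqrt{NS}} .
\end{equation}
\end{thm}

When $H$ has bounded rank, Eq.~\eqref{eq:trans} is dimension-free and improves the exponent $1/3$ of Ref.~\cite{BPJS} to $1/2$. The dependence on the rank cannot be removed.

\begin{prop}\label{prop:lower}
Let $d$ and $N$ be even. For every learner, inductive or transductive, there is a balanced training set on which the expected knowledge gap is at least
$\min\{1/4,\;d/(16\sqrt{NS})\}$.
\end{prop}

The proposition is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with Earlier Proofs}

\textbf{Inductive learning:} Ref.~\cite{BPJS} invokes sample-optimal tomography, first established by representation theory~\cite{Haah,OW}. Two simpler routes are now known. The first applies the random purification channel~\cite{TWZ} and then pure-state tomography~\cite{Hayashi}. It is due to Pelecanos, Spilecki, Tang and Wright~\cite{PSTW}, and Refs.~\cite{GML,LT} make it elementary. The second, due to Nayak and Zhou~\cite{NZ}, uses a Gaussian joint measurement whose moments are computed by Gaussian pairings and permutation identities.

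Our measurement is a fixed-rank version of that of Ref.~\cite{NZ}, and a Gaussian form of the pretty good measurement in Ref.~\cite{PSTW}. Both papers give unbiased estimators with second-moment formulas, and we claim no novelty for these. What is new, to our knowledge, is the derivation. A linear substitution gives the exact Laplace transform of the outcome, even for non-identical input states. It needs no purification channel, symmetric subspace, or sum over permutations.

\textbf{Transductive learning:} Following Ref.~\cite{Lloyd20}, the argument of Ref.~\cite{BPJS} combines state exponentiation~\cite{LMR,Kimmel} with phase estimation. We keep only the underlying observation of Ref.~\cite{LMR}, that a swap averaged against a state $\tau$ acts as $\tau$. A variance computation then suffices. The swap-test classifier~\cite{Blank} also uses labelled swaps, but estimates the expectation of $H$ rather than measuring its sign. Optimal qubit learners were analysed asymptotically in Refs.~\cite{GK,FMG}.

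\textbf{Generalization:} Refs.~\cite{BPJS,BPP} use Rademacher complexity and an operator Khintchine inequality. For majority votes, Ref.~\cite{BPJS} adds the contraction lemma and the incomplete beta function. Our single-copy population bound needs no Rademacher variables. For the general bound the simplification is more modest: we keep symmetrization and reduce each of the other tools to a few lines.

\subsection{Organization of the Paper}

Section~\ref{sec:copies} fixes the training set and proves parts 2 and 3 of Theorem~\ref{thm:main}, followed by Proposition~\ref{prop:lower}. Section~\ref{sec:data} treats random training sets and proves part 1. Section~\ref{sec:end} concludes. Appendix~\ref{app} contains the elementary tools, including the two standard probability inequalities that we quote.

\section{Learning from Copies of Unknown States}\label{sec:copies}

Here we bound the knowledge gap. Throughout, $\{X_a\}_{a=1}^{d^2}$ is a basis of Hermitian matrices that is orthonormal for the Hilbert--Schmidt norm $\|\cdot\|_2$. Its standard properties are listed in Eq.~\eqref{eq:basis}.

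\subsection{Learning with a Gaussian Measurement}

\textbf{The measurement.} Consider $m$ registers in the product of states $\tau_1,\dots,\tau_m$, all supported on an unknown subspace of dimension at most $r$. Let $\gamma(dG)=\pi^{-dr}e^{-\Tr GG^\dagger}dG$ be the Gaussian measure on complex $d\times r$ matrices, and put $W=GG^\dagger$. We measure
\begin{equation}
M(dG)=T^{-1/2}\,W^{\otimes m}\,T^{-1/2}\,\gamma(dG),\qquad T=\int W^{\otimes m}\,\gamma(dG).
\end{equation}
The inverse is taken on the support of $T$, and the projector onto $\ker T$ completes the measurement.

This last outcome never occurs. If $T\xi=0$, then positivity and continuity give $W^{\otimes m}\xi=0$ for every $G$. Choosing $W$ to be the projector onto the unknown subspace shows that $\xi$ is orthogonal to the support of the input.

\textbf{The outcome distribution.} Let $X$ be Hermitian with $\|X\|_\infty<1$, and put $K=(\id-X)^{-1/2}$. The substitution $G\mapsto KG$ has real Jacobian $(\det K)^{2r}$, so
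\begin{equation}\label{eq:sub}
\int e^{\Tr[XW]}\,W^{\otimes m}\,\gamma(dG)=\det(\id-X)^{-r}\,K^{\otimes m}\,T\,K^{\otimes m}.
\end{equation}
Since $\gamma$ is unitarily invariant, $T$ commutes with $U^{\otimes m}$ for every unitary $U$. Taking $U=K^{\mathrm it}$ and differentiating at $t=0$ shows that $T$ commutes with $\ln(K^{\otimes m})$, and hence with $K^{\otimes m}$. The factors $T^{-1/2}$ therefore cancel the $T$ in Eq.~\eqref{eq:sub}, and Born's rule gives
\begin{equation}\label{eq:laplace}
\E\,e^{\Tr[XW]}=\det(\id-X)^{-r}\prod_{i=1}^m\Tr\big[\tau_i(\id-X)^{-1}\big].
\end{equation}
Expanding the logarithm of both sides to second order in $X$, we read off
\begin{equation}
\E W=r\id+\sum_i\tau_i,\qquad
\Var\big(\Tr[XW]\big)=r\Tr[X^2]+\sum_i\Big(2\Tr[\tau_iX^2]-(\Tr[\tau_iX])^2\Big).
\end{equation}
Summing over $X=X_a$ and using $\sum_aX_a^2=d\,\id$ yields
\begin{equation}\label{eq:varW}
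\E\|W-\E W\|_2^2\le rd^2+2md .
\end{equation}

\textbf{The classifier.} Apply this measurement separately to the registers of each label, obtaining independent outcomes $W_+$ and $W_-$. For an empty class, simply draw $G$ from $\gamma$. The offsets $r\id$ cancel in $\hat H=(W_+-W_-)/n$, so
\begin{equation}
\E\hat H=H,\qquad \E\|\hat H-H\|_2^2\le\frac{2d}n+\frac{2rd^2}{n^2}.
\end{equation}
Let $\hat A$ maximize $\Tr[A\hat H]$ over $A\in\cA$ with $\|A\|_2\le\sqrt r$. For $r=d$ one can take $\hat A=\sign\hat H$. Since $\rank H\le r$, the matrix $A_\cS$ is admissible in this maximization. Hence
\begin{equation}
2E_\cS(\hat A)=\Tr[(A_\cS-\hat A)H]\le\Tr[(A_\cS-\hat A)(H-\hat H)]\le2\sqrt r\,\|H-\hat H\|_2 .
\end{equation}
With $q=rd/n$, we obtain $\E[E_\cS(\hat A)^2]\le2q+2q^2$. This is at most $4q$ when $q\le1$. When $q>1$, the bound $4q$ holds because $E_\cS\le1$. This proves Eq.~\eqref{eq:ind}. \hfill$\square$

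The tomography rate invoked in Ref.~\cite{BPJS} follows as well. If every $\tau_i$ equals $\rho$, let $\hat\rho$ be a state of rank at most $r$ closest in $\|\cdot\|_2$ to $(W-r\id)/m$. Then $\|\hat\rho-\rho\|_1\le2\sqrt{2r}\,\|W-\E W\|_2/m$, and Eq.~\eqref{eq:varW} gives $\E\|\hat\rho-\rho\|_1=O(\sqrt{rd/m})$.

\subsection{Learning with a Sum of Swaps}

Let $F_i$ swap the test register with training register $i$. The learner measures
\begin{equation}
J=\frac1n\sum_{i=1}^nz_iF_i
\end{equation}
and returns the sign of the outcome $t$, tossing a fair coin if $t=0$. Let $A$ be the resulting classifier.

The averaging map $O\mapsto\Tr_{\rm train}[O(\id\otimes\Omega)]$ sends $F_i$ to $\tau_i$ and $F_i^2$ to $\id$. For $i\ne k$ it sends $F_iF_k$ to $\tau_i\tau_k$. By Eq.~\eqref{eq:registers}, it therefore sends
\begin{equation}\label{eq:J}
J\mapsto H,\qquad J^2\mapsto H^2+\frac1{n^2}\sum_i(\id-\tau_i^2)\le H^2+\frac\id n .
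\end{equation}
We evaluate the trace in Eq.~\eqref{eq:gap} in an eigenbasis of $H$. Suppose that the test register is in a unit eigenvector $u$ with eigenvalue $h$. Then $\langle u|A|u\rangle=\E\sign t$. By Eq.~\eqref{eq:J}, the outcome $t$ has mean $h$ and variance at most $1/n$. By Cantelli's inequality, the contribution of $u$ to the gap is
\begin{equation}
\tfrac12\big(|h|-h\,\E\sign t\big)\le|h|\Pr(th\le0)\le\frac{|h|}{1+nh^2}\le\frac1{2\sqrt n}.
\end{equation}
Zero eigenvalues contribute nothing, so summing over $u$ proves Eq.~\eqref{eq:trans}. \hfill$\square$

\textbf{Implementation.} As in Ref.~\cite{BPJS}, the gate count can be made logarithmic in $d$, although ours has a larger polynomial dependence on $n$. Run $n$ Hadamard tests for the imaginary part of $e^{\mathrm iJ}$ on the same registers, and return the sign of their average $s$. The Kraus operators are functions of $J$. Thus, conditionally on $t$, the outcomes are independent signs with mean $\sin t$, and $\E(s-\sin h)^2\le2/n$. Since $|\sin h|\ge|h|\sin1$, Markov's inequality gives $|h|\Pr(sh\le0)\le2/\sqrt n$. The gap is therefore at most $2\rank(H)/\sqrt n$. Replacing each $e^{\mathrm iJ}$ by $n^2$ first-order Trotter steps adds an error $O(1/n)$. The circuit then uses $n^4$ controlled partial swaps, each costing $O(\log d)$ gates.

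\subsection{Limits of Inductive and Transductive Strategies}

Section~IV\,E of Ref.~\cite{BPJS} assumes that $m$-bit phase estimation returns the first bit of the phase except with probability $O(2^{-m})$. Phase estimation only controls the distance to the true phase modulo one, so it does not resolve the sign of an eigenvalue much smaller than $2^{-m}$. Such eigenvalues can carry all of $\|H\|_1$. The original proposal~\cite{Lloyd20} does quote a cost that grows with the rank. We now show that no other strategy avoids this cost.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Z$ be a Haar-random conjugate of a traceless diagonal matrix with diagonal entries $\pm1$. Take balanced labels, $x_j=y_j$, and $\rho(\pm)=(\id\pm\epsilon Z)/d$ with $0<\epsilon\le1$. Then $H=\epsilon Z/d$ and $\|H\|_1=\epsilon$. After averaging over its internal outcomes, any learner is described by a Hermitian $O$ with $\|O\|_\infty\le1$ that does not depend on $Z$. Hence
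\begin{equation}\label{eq:lb}
\E\,E_\cS\ge\frac\epsilon2\Big(1-\frac{\|\Delta\|_1}d\Big),\qquad\Delta=\E[Z\otimes\Omega].
\end{equation}

We bound $\Delta$ by the familiar integration by parts on the unitary group. Let $Y_a$ be the sum of the copies of $X_a$ acting on the training registers. Since $\Delta$ commutes with every $U^{\otimes(n+1)}$,
\begin{equation}
\E\big([X_a,Z]\otimes\Omega+Z\otimes[Y_a,\Omega]\big)=0 .
\end{equation}
Multiply on the left by $X_a\otimes\id$ and sum over $a$. Equation~\eqref{eq:basis} gives $\sum_aX_a[X_a,Z]=dZ$, so
\begin{equation}
\Delta=-\E\big([C,\omega](Z\otimes\id)\big),\qquad C=\sum_aX_a\otimes Y_a=\sum_iF_i,\qquad\omega=\frac\id d\otimes\Omega .
\end{equation}
Writing $[C,\omega]=[C,\sqrt\omega]\sqrt\omega+\sqrt\omega[C,\sqrt\omega]$ and applying Cauchy--Schwarz, we get $\|\Delta\|_1\le2\,\E\|[C,\sqrt\omega]\|_2$.

The terms $[F_i,\sqrt\omega]$ are mutually orthogonal, because $\Tr(\sqrt{\tau_i}[X_a,\sqrt{\tau_i}])=0$. This is the usual additivity of the Wigner--Yanase skew information. Consequently
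\begin{equation}
\|[C,\sqrt\omega]\|_2^2=\sum_i\Big(2-\frac2d(\Tr\sqrt{\tau_i})^2\Big)=n\big(1-\sqrt{1-\epsilon^2}\big)\le n\epsilon^2,
\end{equation}
and $\|\Delta\|_1\le2\epsilon\sqrt n$. For $\epsilon=\min\{1,d/(4\sqrt n)\}$, Eq.~\eqref{eq:lb} gives an average gap of at least $\epsilon/4$. Some $Z$ attains at least this value.
\end{proof}

The worst-case knowledge gap is thus of order $\min\{1,d/\sqrt{NS}\}$ for both kinds of learners. Embedding the example in a larger space shows that the dependence on $\rank H$ in Eq.~\eqref{eq:trans} is optimal up to a constant whenever the bound is below one.

\section{Generalization in Supervised Classification}\label{sec:data}

We now let the training set be random and bound $\cD_V$. The matrix inequality we need is Lemma~\ref{lem:root}, whose two-line proof is in the appendix: if $\E X^2\le Q$, then $\E\|X\|_1\le\Tr\sqrt Q$.

\subsection{Single-Shot Classification}

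For $V=1$, Eq.~\eqref{eq:loss} and the independence of the examples give
\begin{equation}
\cD_1=\tfrac12\|H-H_P\|_1,\qquad\E(H-H_P)^2=\frac{\E[\rho(x)^2]-H_P^2}N\le\frac{\E[\rho(x)^2]}N .
\end{equation}
Hence $\E\cD_1\le\frac12\sqrt{B/N}$. Changing one example moves $\cD_1$ by at most $1/N$. McDiarmid's inequality now gives the population bound in Eq.~\eqref{eq:gen} for $V=1$, with its first term halved.

\subsection{Majority Votes and the Empirical Bound}

\textbf{The loss.} Let $\phi(t)$ be the mean of the majority of $V$ independent signs, each with mean $t$. The loss on $(x,y)$ is $\frac12[1-y\phi(\Tr[A\rho(x)])]$. One vote affects the result exactly when the other $2v$ are tied. Differentiating in the mean of each vote separately, as in the Margulis--Russo formula, gives
\begin{equation}\label{eq:phi}
\phi'(t)=V\Pr(\text{$2v$ votes are tied})=\lambda_V(1-t^2)^v .
\end{equation}
So $\phi$ is odd and strictly increasing on $[-1,1]$, with slope at most $\lambda_V$. The bound $\lambda_V\le\sqrt{2(V+1)/\pi}$ follows from $\lambda_V=2k\binom{2k}k4^{-k}$ with $k=v+1$, and from $\binom{2k}k4^{-k}\le(\pi k)^{-1/2}$.

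\textbf{Symmetrization.} The symmetry $A\mapsto-A$ removes the absolute value from $\cD_V$. Let primes denote an independent training set, and let $\sigma_j$ be independent uniform signs. By Jensen's inequality, and because the two $j$th examples are exchangeable,
\begin{equation}
\E\cD_V\le\frac1{2N}\E\max_{A\in\cA}\sum_j\sigma_j\big[y_j\phi(\Tr[A\rho_j])-y'_j\phi(\Tr[A\rho_j'])\big].
\end{equation}
Splitting the maximum and absorbing the labels into the signs gives
\begin{equation}\label{eq:sym}
\E\cD_V\le\E R,\qquad R=\frac1N\E_\sigma\max_{A\in\cA}\sum_j\sigma_j\phi(\Tr[A\rho_j]).
\end{equation}

\textbf{Removing the vote.} The next step is the idea of the contraction principle~\cite{LedouxTalagrand}, which needs no induction when $\phi$ is increasing. Choose a maximizer $A_\sigma$ in Eq.~\eqref{eq:sym} for each $\sigma$. Fix all signs except $\sigma_j$, and let $t_\pm$ be the value of $\Tr[A_\sigma\rho_j]$ when $\sigma_j=\pm1$.

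Each of the two maximizers does at least as well as the other on its own objective. Adding these two inequalities cancels all terms other than the $j$th and leaves $\phi(t_+)\ge\phi(t_-)$. Hence $t_+\ge t_-$, and so $\phi(t_+)-\phi(t_-)\le\lambda_V(t_+-t_-)$. Averaging over the other signs and summing over $j$ gives
\begin{equation}\label{eq:R}
NR\le\lambda_V\,\E_\sigma\Tr\Big[A_\sigma\sum_j\sigma_j\rho_j\Big]\le\lambda_V\,\E_\sigma\Big\|\sum_j\sigma_j\rho_j\Big\|_1\le\lambda_V\sqrt{NB_\cS}.
\end{equation}
The last step is Lemma~\ref{lem:root} with $Q=\sum_j\rho_j^2$.

\textbf{Concentration.} Changing one example moves $\cD_V$ by at most $1/N$ and $R$ by at most $2/N$. McDiarmid's inequality for $\cD_V-R$, together with Eqs.~\eqref{eq:sym} and~\eqref{eq:R}, proves the first bound in Eq.~\eqref{eq:gen}. Lemma~\ref{lem:root} with $X=(\frac1N\sum_j\rho_j^2)^{1/2}$ gives $\E\sqrt{B_\cS}\le\sqrt B$. McDiarmid's inequality for $\cD_V$ then proves the second bound. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

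\textbf{The power of $V$.} Our factor $\lambda_V$ agrees with the summary and the derivation in Ref.~\cite{BPJS}. One display in their Section~V\,A places $\sqrt{V+1}$ in front of $B$ rather than $\sqrt B$. Read literally, this would give a factor $V^{1/4}$, which is too small.

To see this, take $N=V$, with $x$ uniform on $\{1,\dots,V\}$ and $y$ an independent uniform sign. Let $\rho(x)=(1-p)|0\rangle\langle0|+p|x\rangle\langle x|$ with $p=V^{-1/2}$. Then $B,B_\cS\le4$, and every test loss equals $1/2$. Let $A$ be diagonal, with entry $y_j$ at each input $x_j$ that occurs exactly once and zero elsewhere. On average, at least a fraction $1/e$ of the examples have such inputs. Hence $\E\cD_V\ge\phi(p)/(2e)$, which stays bounded away from zero by Eq.~\eqref{eq:phi}, whereas $V^{1/4}\sqrt{B/N}\to0$.

\section{Conclusions and Outlook}\label{sec:end}

Each error in unconstrained binary classification is controlled by a second moment. The generalization error is controlled by that of a signed sum of training states, the inductive gap by that of $W$, and the transductive gap by that of $J$. For arbitrary mixed states, both kinds of learners need of order $d^2/\epsilon^2$ copies in the worst case to reach a small knowledge gap $\epsilon$. The dimension-free transductive guarantee survives when $H$ has bounded rank.

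We have not optimized the circuits. It would be useful to know whether the rate $\rank(H)/\sqrt n$ can be reached with $O(n\log d)$ gates while using the training registers one at a time.

\appendix

\section{Elementary mathematical tools}\label{app}

For an orthonormal basis $\{X_a\}$ of the complex $d\times d$ matrices, the sums $\sum_aX_a\otimes X_a^\dagger$ and $\sum_aX_aYX_a^\dagger$ do not depend on the basis. Evaluating them on matrix units shows that a Hermitian orthonormal basis satisfies
\begin{equation}\label{eq:basis}
\sum_aX_a\otimes X_a=\mathrm{SWAP},\qquad\sum_aX_aYX_a=\Tr[Y]\,\id,\qquad\sum_aX_a^2=d\,\id .
\end{equation}

The next inequality appears in Refs.~\cite{BPP,BPJS}. The proof below uses no properties of the operator square root beyond its definition.

\begin{lemma}\label{lem:root}
If $X$ is a random Hermitian matrix with $\E X^2\le Q$, then $\E\|X\|_1\le\Tr\sqrt Q$.
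\end{lemma}
\begin{proof}
Let $\{u_k\}$ be an orthonormal eigenbasis of $Q$. Two applications of Cauchy--Schwarz give
\[
\E\|X\|_1=\sum_k\E\langle u_k,|X|u_k\rangle\le\sum_k\E\|Xu_k\|\le\sum_k\sqrt{\langle u_k,Qu_k\rangle}=\Tr\sqrt Q.\qedhere
\]
\end{proof}

We quote two classical facts without proof.

\begin{lemma}[Cantelli's inequality~\cite{BLM}]
If a real random variable $t$ has variance at most $s^2$, then $\Pr(t-\E t\ge a)\le s^2/(s^2+a^2)$ for every $a>0$. The same holds with $t$ replaced by $-t$.
\end{lemma}

\begin{lemma}[McDiarmid's inequality~\cite{McD}]
Let $f$ be a function of $N$ independent random variables that changes by at most $c/N$ when any one of them is changed. Then $f\le\E f+c\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.
\end{lemma}

\end{document}
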